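# A SHORT CONVERGENCE PROOF FOR JUNG'S ALGORITHMS FOR MONOTONE INCLUSION, VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jung's strong convergence theorems for an implicit and an explicit algorithm in a real Hilbert space. The algorithms seek a common solution of a maximal monotone inclusion, a continuous monotone variational inequality, and the fixed point problem of a continuous pseudocontraction. We keep Jung's assumptions on the operators, including the existence of a common solution, and his positive lower bound on the resolvent parameters. Both theorems follow from one estimate: when the viscosity parameter is small, a step from any point either contracts the distance to the selected solution or ends near that solution. No continuity or slow variation of the parameters is needed.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

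*Key words and phrases.* Maximal monotone operator, resolvent, variational inequality, pseudocontraction, viscosity approximation, minimum-norm point.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A maximal monotone operator $B$ with domain in $C$, a continuous monotone mapping $A:C\to H$ and a continuous pseudocontraction $T:C\to C$ give rise to three problems for a point $p\in C$:

$$0\in Bp, \tag{1.1}$$

$$\langle y-p,Ap\rangle\ge0\quad\text{for all }y\in C, \tag{1.2}$$

$$Tp=p. \tag{1.3}$$

Their solution sets are written $B^{-1}0$, $VI(C,A)$ and $Fix(T)$, and the intersection $\Omega$ of these sets is assumed to be nonempty.

In 2021, Jung [5] introduced an implicit and an explicit algorithm for finding a point of $\Omega$. They descend from the schemes of Browder [3] and Halpern [4], and combine Moudafi's viscosity term [8], Yamada's steepest descent term [14] and Zegeye's auxiliary mappings [15]. Theorems 3.2 and 3.4 of [5] show that both converge strongly to the solution of a variational inequality over $\Omega$. The two proofs use separate chains of asymptotic estimates. The second has ten steps, compares resolvents at consecutive parameters, and invokes lemmas of Suzuki [12] and Xu [13].

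Shorter methods are known for related explicit iterations. Maingé [6] examines the indices at which the error fails to decrease, and this idea is developed in [1, 2, 10]. The shortest argument of this kind that we know, and the closest to ours, is that of Sulaver [11, Lemmas 2.1–2.3 and Theorem 3.1] for a viscosity equilibrium iteration. It bounds the orbit by induction and derives a recursion for the squared error, with a residual term and an inner product term. It then proves a lemma on real sequences and verifies the hypothesis of that lemma by taking weak limits.

In this paper we study a single step instead of an orbit. Let $q$ be the selected solution, and let $\Phi$ be the mapping common to the two algorithms, with viscosity parameter $t$. Under the standing assumptions of Section 3, there is $c>0$ such that, for each $\varepsilon>0$ and all sufficiently small $t$,

$$\|\Phi x-q\|\le\max\{\varepsilon,\,(1-ct)\|x-q\|\}\quad\text{for all }x\in C.$$

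The reason is that a step which fails to contract satisfies, with half the constant, the inequality classically used for the implicit scheme. That inequality supplies both the boundedness needed to take a weak limit and the final contradiction. Each of Jung's theorems then follows in a few lines. We need no preliminary bound on the orbit, no recursion with residual terms, and no lemma on real sequences.

## 2. Preliminaries and lemmas

An operator $M:H\to2^H$ is *monotone* if $\langle u-u',v-v'\rangle\ge0$ whenever $v\in Mu$ and $v'\in Mu'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. A mapping $G:C\to H$ is *$\eta$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ on $C$. A mapping $T:C\to C$ is a *pseudocontraction* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2\quad(x,y\in C).$$

Expanding the left side shows that this is equivalent to monotonicity of $I-T$.

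The normal cone is $N_Cz=\{v:\langle v,y-z\rangle\le0\text{ for all }y\in C\}$ for $z\in C$, and is empty for $z\notin C$. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $z=P_Kx$ exactly when $x-z\in N_Kz$. Weak convergence is written $\rightharpoonup$.

Besides Banach's contraction principle and the existence of weakly convergent subsequences of bounded sequences, we quote two classical theorems. Their role is to provide the resolvents that appear in the algorithms.

- **Minty [7].** If $M$ is maximal monotone and $s>0$, then the range of $I+sM$ is $H$.
- **Rockafellar [9, Theorem 3].** If $F:C\to H$ is continuous and monotone, then $F+N_C$ is maximal monotone.

The next three lemmas are standard, and we include their proofs.

**Lemma 2.1.** *Let $M$ be maximal monotone, and let $J_s^M=(I+sM)^{-1}$, $s>0$, be its resolvents.*

(i) *$J_s^M$ is a nonexpansive mapping defined on all of $H$. It fixes each $p\in M^{-1}0$, and for such $p$,*

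$$\|x-J_s^Mx\|^2\le\|x-p\|^2-\|J_s^Mx-p\|^2\quad(x\in H). \tag{2.1}$$

(ii) *$M^{-1}0$ is closed and convex.*

(iii) *If $\inf_k s_k>0$, $x_k-J_{s_k}^Mx_k\to0$ and $J_{s_k}^Mx_k\rightharpoonup p$, then $p\in M^{-1}0$.*

*Proof.* The relation $z\in J_s^Mx$ means $(x-z)/s\in Mz$, and Minty's theorem provides such a $z$ for every $x$. For two such pairs, monotonicity gives $\langle z-z',(x-z)-(x'-z')\rangle\ge0$, so

$$\|z-z'\|^2+\|(x-z)-(x'-z')\|^2\le\|x-x'\|^2.$$

This proves (i), since $x'=z'=p$ is such a pair when $0\in Mp$.

By maximality, $0\in Mp$ if and only if $\langle u-p,v\rangle\ge0$ for all $u,v$ with $v\in Mu$. This gives (ii). It also gives (iii), on putting $z_k=J_{s_k}^Mx_k$ and passing to the limit in $\langle u-z_k,\,v-(x_k-z_k)/s_k\rangle\ge0$. □

Let $A$ and $T$ be as in the introduction. For $x\in H$ and $\nu,r>0$, the points $A_\nu x$ and $T_rx$ of [5, 15] are defined as the solutions $z\in C$ of, respectively,

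$$\langle y-z,Az\rangle+\frac1\nu\langle y-z,z-x\rangle\ge0\quad(y\in C), \tag{2.2}$$

$$\langle y-z,Tz\rangle-\frac1r\langle y-z,(1+r)z-x\rangle\le0\quad(y\in C). \tag{2.3}$$

**Lemma 2.2.** *$A_\nu$ and $T_r$ are the resolvents of the maximal monotone operators $A+N_C$ and $I-T+N_C$, whose zero sets are $VI(C,A)$ and $Fix(T)$, respectively.*

*Proof.* Both operators are maximal monotone by Rockafellar's theorem. Condition (2.2) says that $(x-z)/\nu\in(A+N_C)z$, and (2.3) says that $(x-z)/r\in(I-T+N_C)z$. The inclusion $0\in(A+N_C)p$ is (1.2). The inclusion $0\in(I-T+N_C)p$ says that $p\in C$ and $\langle y-p,p-Tp\rangle\ge0$ for all $y\in C$. This holds if $Tp=p$, and the choice $y=Tp$ gives the converse. □

**Lemma 2.3** (cf. [14]). *Let $G:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone with $\kappa,\eta>0$, and let $V:C\to H$ be $l$-Lipschitzian. Let $\gamma\ge0$, $0<\mu<2\eta/\kappa^2$ and $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. If $S:C\to C$ is nonexpansive and $0<t\le1$, then*

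$$t\gamma V+(I-t\mu G)S$$

*is Lipschitzian with constant $1-t(\tau-\gamma l)$.*

We disregard the trivial case in which $C$ is a single point. Then $\eta\le\kappa$, so $\tau$ is real and lies in $(0,1]$.

*Proof.* For $u,u'\in C$, expanding the square gives

$$\|(I-\mu G)u-(I-\mu G)u'\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|u-u'\|^2=(1-\tau)^2\|u-u'\|^2.$$

Hence $I-t\mu G=(1-t)I+t(I-\mu G)$ is $(1-t\tau)$-Lipschitzian. Composing with $S$ preserves this bound, and adding $t\gamma V$ increases it by at most $t\gamma l$. □

## 3. Iterative algorithms

The following assumptions remain in force in this section.

- $B:H\to2^H$ is maximal monotone, with domain contained in $C$.
- $A:C\to H$ is continuous and monotone, and $T:C\to C$ is a continuous pseudocontraction.
- $\Omega=Fix(T)\cap VI(C,A)\cap B^{-1}0$ is nonempty.
- $G,V,\mu,\gamma,\tau$ are as in Lemma 2.3, and $\gamma l<\tau$. We put $c=(\tau-\gamma l)/2\in(0,\tfrac12]$.
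- $a>0$ is a fixed number, which will bound the resolvent parameters from below.

These are the assumptions of [5], except that $G$ and $V$ may take values outside $C$.

The limit of both algorithms will be the solution of

$$q\in\Omega,\qquad\langle(\mu G-\gamma V)q,\,p-q\rangle\ge0\quad\text{for all }p\in\Omega. \tag{3.1}$$

By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex, so (3.1) is equivalent to $q=P_\Omega(\gamma V+I-\mu G)q$. By Lemma 2.3 with $S=I$ and $t=1$, the mapping on the right is a contraction of $\Omega$. Thus (3.1) has exactly one solution, which we denote by $q$ from now on.

For $t\in(0,1)$ and $r,\lambda,\nu\ge a$, define

$$\Phi_{t,r,\lambda,\nu}\,x=T_r\big(t\gamma Vx+(I-t\mu G)J_\lambda^BA_\nu x\big)\quad(x\in C).$$

By Lemmas 2.1–2.3, this is a contraction of $C$ into itself with constant $1-2ct$.

**Proposition 3.1.** *For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that*

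$$\|\Phi_{t,r,\lambda,\nu}\,x-q\|\le\max\{\varepsilon,\,(1-ct)\|x-q\|\} \tag{3.2}$$

*for all $x\in C$, $t\in(0,\delta)$ and $r,\lambda,\nu\ge a$.*

*Proof.* Suppose not. Then, for some $\varepsilon>0$, inequality (3.2) fails along a sequence of points $x_k\in C$ and parameters $t_k\to0$, $r_k,\lambda_k,\nu_k\ge a$. Put

$$w_k=A_{\nu_k}x_k,\qquad u_k=J_{\lambda_k}^Bw_k,\qquad y_k=u_k+t_k(\gamma Vx_k-\mu Gu_k),\qquad z_k=T_{r_k}y_k.$$

All three resolvents are nonexpansive and fix $q$, so the failure of (3.2) gives

$$\|y_k-q\|\ge\|z_k-q\|>\max\{\varepsilon,\,(1-ct_k)\|x_k-q\|\}. \tag{3.3}$$

Let $b=\gamma Vq-\mu Gq$. The mapping of Lemma 2.3, with $t=t_k$ and $S=J_{\lambda_k}^BA_{\nu_k}$, sends $x_k$ to $y_k$ and $q$ to $q+t_kb$. Using $1-2ct_k\le(1-ct_k)^2$ and (3.3), we obtain

$$\|y_k-q-t_kb\|\le(1-2ct_k)\|x_k-q\|\le(1-ct_k)\|y_k-q\|.$$

By the Cauchy–Schwarz inequality, $\langle y_k-q-t_kb,\,y_k-q\rangle\le(1-ct_k)\|y_k-q\|^2$, that is,

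$$c\,\|y_k-q\|^2\le\langle b,\,y_k-q\rangle. \tag{3.4}$$

In particular $\|y_k-q\|\le\|b\|/c$, and then $\|u_k-q\|\le\|x_k-q\|\le2\|b\|/c$ by (3.3). Since $V$ and $G$ are Lipschitzian and $t_k\to0$, it follows that $y_k-u_k\to0$. Adding the inequalities (2.1) for the three resolvents, and using (3.3) again, we get

$$\begin{aligned}
&\|x_k-w_k\|^2+\|w_k-u_k\|^2+\|y_k-z_k\|^2\\
&\qquad\le\big(\|x_k-q\|^2-\|z_k-q\|^2\big)+\big(\|y_k-q\|^2-\|u_k-q\|^2\big)\\
&\qquad\le2ct_k\|x_k-q\|^2+\|y_k-u_k\|\big(\|y_k-q\|+\|u_k-q\|\big)\longrightarrow0.
\end{aligned}$$

Pass to a subsequence with $y_k\rightharpoonup p$. Then $w_k$, $u_k$ and $z_k$ also converge weakly to $p$, and Lemma 2.1(iii), applied to each of the three resolvents, gives $p\in\Omega$. Now (3.3), (3.4) and (3.1) yield

$$0<c\,\varepsilon^2\le\langle b,p-q\rangle\le0,$$

a contradiction. □

We first treat the implicit algorithm

$$x_t=\theta_tx_t+(1-\theta_t)T_{r_t}\big(t\gamma Vx_t+(I-t\mu G)J_{\lambda_t}^BA_{\nu_t}x_t\big),\qquad t\in(0,1). \tag{3.5}$$

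**Theorem 3.2.** *Let $\theta_t\in[0,1)$ and $r_t,\lambda_t,\nu_t\ge a$ for $t\in(0,1)$. Then (3.5) has a unique solution $x_t\in C$ for each $t$. As $t\to0$, $x_t$ converges strongly to the unique solution $q$ of (3.1).*

*Proof.* Since $\theta_t<1$, equation (3.5) is equivalent to $x_t=\Phi_{t,r_t,\lambda_t,\nu_t}\,x_t$, which has a unique solution by the contraction principle. Given $\varepsilon>0$, take $\delta$ from Proposition 3.1. For $t<\delta$ we have

$$\|x_t-q\|\le\max\{\varepsilon,\,(1-ct)\|x_t-q\|\},$$

which forces $\|x_t-q\|\le\varepsilon$. □

**Corollary 3.3.** *With parameters as in Theorem 3.2, the net defined by*

$$x_t=\theta_tx_t+(1-\theta_t)T_{r_t}\big((1-t)J_{\lambda_t}^BA_{\nu_t}x_t\big)$$

*converges strongly, as $t\to0$, to the point of $\Omega$ of least norm.*

*Proof.* Take $V=0$, $G=I$ and $\mu=1$. Then (3.1) says that $q=P_\Omega0$. □

The explicit algorithm starts from any $x_0\in C$ and sets

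$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)J_{\lambda_n}^BA_{\nu_n}x_n\big),\qquad n\ge0. \tag{3.6}$$

**Theorem 3.4.** *Let $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$ and $r_n,\lambda_n,\nu_n\ge a$, and suppose that*

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty(1-\beta_n)\alpha_n=\infty. \tag{3.7}$$

*Then the sequence (3.6) converges strongly to the unique solution $q$ of (3.1).*

*Proof.* The sequence stays in $C$ by convexity. Fix $\varepsilon>0$ and put $d_n=\max\{\|x_n-q\|-\varepsilon,\,0\}$, so that $\|x_n-q\|\le\varepsilon+d_n$. Since $\alpha_n\to0$, Proposition 3.1 gives $N$ such that, for $n\ge N$,

$$\|\Phi_{\alpha_n,r_n,\lambda_n,\nu_n}\,x_n-q\|\le\varepsilon+(1-c\alpha_n)d_n.$$

Combining these two bounds with weights $\beta_n$ and $1-\beta_n$, we obtain

$$d_{n+1}\le\big(1-c(1-\beta_n)\alpha_n\big)d_n\qquad(n\ge N).$$

Hence $d_n\le d_N\exp\big(-c\sum_{j=N}^{n-1}(1-\beta_j)\alpha_j\big)\to0$. Thus $\limsup_n\|x_n-q\|\le\varepsilon$, and $\varepsilon$ was arbitrary. □

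**Corollary 3.5.** *With parameters as in Theorem 3.4 and $x_0\in C$, the sequence*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}\big((1-\alpha_n)J_{\lambda_n}^BA_{\nu_n}x_n\big)$$

*converges strongly to the point of $\Omega$ of least norm.*

*Proof.* Again take $V=0$, $G=I$ and $\mu=1$. □

*Remark 3.6.* 1) Theorem 3.2 contains [5, Theorem 3.2], which also assumes that $\theta_t,r_t,\lambda_t,\nu_t$ are continuous in $t$.

2) Theorem 3.4 contains [5, Theorem 3.4]. Conditions (C1)–(C3) there are $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$, and they imply (3.7). From (C4)–(C6) we use only the lower bound $a$, and not the requirement that successive differences of the resolvent parameters tend to zero. That this requirement can be dropped is in line with known results for related iterations [2, 11].

3) Several ingredients come from earlier work. Inequality (3.4) has the form of the usual estimate for Browder-type implicit schemes, which appears as (3.31) in [5]. Attention to steps without sufficient decrease goes back at least to Maingé [6]. Summing (2.1) and taking a weak limit is standard. An argument by contradiction followed by truncation of the error is used in [11, Lemma 2.2]. What we add is the derivation of (3.4) from the mere failure of contraction at an arbitrary point. This makes (3.2) uniform over the whole, possibly unbounded, set $C$, so that one argument serves both algorithms.

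4) The number $\delta$ is obtained by contradiction, so the proof gives no explicit rate of convergence.
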